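\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\begin{document}

\title{A Short Proof of the Instability of the Scalar LS-based
Self-tuning Regulator under Bounded Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Li showed that a suitable noise of arbitrarily small amplitude
destabilizes the least-squares (LS) based self-tuning regulator (STR) of a
first-order linear system with one unknown parameter. This note derives their
theorem from one explicit noise law and one telescoping inequality. The same
noise also makes the time average of the squared output unbounded.
\end{abstract}

\section{Introduction}

The self-tuning regulator \cite{AW} estimates a plant by least squares and
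controls it as though the estimate were exact. Its stability theory is
classical, both for noise-free linear systems \cite{GRC} and for systems driven
by martingale difference noises \cite{GC,Guo}. Does stability survive when the
noise is only known to be bounded? Xu and Li \cite{XL} gave a negative answer
for the system
$$
y_{t+1}=\theta y_t+u_t+w_{t+1}.
$$
For every positive noise bound, they constructed a noise under which the
estimation error and the ratio of output energy to noise energy are both
unbounded. They attribute to \cite{Gusev} the earlier observation that the LS
estimate may diverge. The underlying mechanism, a slow drift of the estimate
followed by a burst of the output, has long been known in adaptive control
(see \cite{Egardt}, \cite{Anderson} and \cite{Tsakalis}).

The proof in \cite{XL}, which is the only earlier one we know of, steers the
output along a profile of order $t^{-1/2}$ and needs a delicate monotonicity
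estimate to keep the noise within its bound. It then turns the noise off,
locates a particular instant in the resulting burst, and waits until the
conditions for steering are restored. The cycles are assembled by induction.

We keep from \cite{XL} the alternation between drift and burst, the invariant
\eqref{inv} of the noise-free loop, and the idea of applying the
arithmetic--geometric mean inequality to two consecutive outputs. Two changes
remove most of the remaining work. First, we hold the output at a
\emph{constant} level, and only while a threshold test says that the noise can
afford it. The noise is then given by a single formula, is bounded by
definition, and needs no initialization or restart conditions. Moreover, its
energy can be estimated just by counting steps. Second, we bound the energy of a
burst from below by a \emph{telescoping} sum, so that no special instant inside
the burst has to be found. The proof uses no cited result.

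The instability is a feature of this regulator, and other controllers avoid it.
For example, if $y_0=0$, $|w_t|\le w$ and $|\theta|\le\Delta$, with $w$ and
$\Delta$ known, then a set-membership controller keeps $|y_t|\le(1+\Delta)w$
(see \cite{Ho}).

\section{Main Results}

The plant under study is
\begin{equation}\label{model}
y_{t+1}=\theta y_t+u_t+w_{t+1},\quad t\ge 0,
\end{equation}
with real output $y_t$, input $u_t$ and noise $w_t$, and with an unknown
parameter $\theta\in\mathbb{R}$. Fix any number $w>0$, however small. The noise
is restricted as follows.

\begin{ass}\label{ass}
$|w_t|\le w$ for every $t\ge1$.
\end{ass}

Starting from $\theta_0\in\mathbb{R}$ and $r_0>0$, the LS-based STR computes,
for $t\ge0$,
\begin{equation}\label{str}
u_t=-\theta_ty_t,\qquad
\theta_{t+1}=\theta_t+\frac{y_t\,(y_{t+1}-u_t-\theta_ty_t)}{r_t},\qquad
r_{t+1}=r_t+y_{t+1}^2 .
\end{equation}
(In \cite{XL}, the last recursion is written in an equivalent form for
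$1/r_t$.) In terms of the error $\tilde\theta_t\triangleq\theta-\theta_t$, the
closed loop is
\begin{equation}\label{loop}
y_{t+1}=\tilde\theta_ty_t+w_{t+1},\qquad
\tilde\theta_{t+1}=\tilde\theta_t-\frac{y_ty_{t+1}}{r_t}.
\end{equation}

Put $\delta\triangleq w/2$. The destabilizing noise is
\begin{equation}\label{noise}
w_{t+1}=
\begin{cases}
\delta/n_t-\tilde\theta_ty_t, & \text{if } |\tilde\theta_ty_t|\le\delta,\\
0, & \text{if } |\tilde\theta_ty_t|>\delta,
\end{cases}
\qquad t\ge0,
\end{equation}
where
$$
n_t\triangleq1+\#\{0\le s<t:\ |\tilde\theta_sy_s|>\delta\}.
$$
The right-hand side of \eqref{noise} involves the trajectory only up to time
$t$, so it defines a sequence $\{w_t\}$ recursively. The next statement is
\cite[Theorem 1]{XL}, with this choice of noise.

\begin{thm}\label{thm}
Let $\theta,y_0,\theta_0\in\mathbb{R}$ and $r_0,w>0$ be arbitrary. The noise
\eqref{noise} obeys Assumption \ref{ass}, and under this noise the system
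\eqref{model}--\eqref{str} satisfies\\[2pt]
(i) $\displaystyle\varlimsup_{t\to+\infty}|\tilde\theta_t|=+\infty$;\\[2pt]
(ii) $\displaystyle\varlimsup_{t\to+\infty}
\frac{\sum_{i=1}^ty_i^2}{\sum_{i=1}^tw_i^2}=+\infty$.
\end{thm}

A few more lines show that the loop is also unstable in the time-average sense
used in the stochastic theory. This strengthens (ii), since
$\sum_{i=1}^tw_i^2\le tw^2$. It is not needed for Theorem \ref{thm}.

\begin{prop}\label{prop}
In the setting of Theorem \ref{thm}, and under the same noise,
$$
\varlimsup_{t\to+\infty}\frac1t\sum_{i=1}^ty_i^2=+\infty .
$$
\end{prop}

\section{Proof of Theorem \ref{thm}}

We need two lemmas. The first says that, in the absence of noise, correcting a
large error costs an output energy at least cubic in that error.

\begin{lem}\label{burst}
Let $1\le j<l$ be integers, and suppose that $w_t=0$ for $j<t\le l$. Then
\begin{equation}\label{inv}
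r_{t-1}\tilde\theta_t=r_{j-1}\tilde\theta_j,\quad j\le t\le l,
\end{equation}
and
\begin{equation}\label{energy}
r_{j-1}|\tilde\theta_j|\,(\tilde\theta_j^2-\tilde\theta_l^2)
\le(2+\tilde\theta_l^2)\sum_{i=j+1}^ly_i^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $j\le t<l$. By \eqref{loop}, $y_{t+1}=\tilde\theta_ty_t$ and
$r_t\tilde\theta_{t+1}=(r_t-y_t^2)\tilde\theta_t=r_{t-1}\tilde\theta_t$. This
gives \eqref{inv}, and also $|\tilde\theta_{t+1}|\le|\tilde\theta_t|$. The
number $c\triangleq r_{j-1}|\tilde\theta_j|$ equals both
$r_t|\tilde\theta_{t+1}|$ and $r_{t-1}|\tilde\theta_t|$, so
$$
c\,(|\tilde\theta_t|-|\tilde\theta_{t+1}|)
=(r_t-r_{t-1})\,|\tilde\theta_t\tilde\theta_{t+1}|
=|\tilde\theta_t\tilde\theta_{t+1}|\,y_t^2 .
$$
Multiplying by $|\tilde\theta_t|+|\tilde\theta_{t+1}|\le2|\tilde\theta_t|$, we
obtain
$$
c\,(\tilde\theta_t^2-\tilde\theta_{t+1}^2)
\le2|\tilde\theta_{t+1}|\,y_{t+1}^2
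\le y_{t+1}^2+\tilde\theta_{t+1}^2y_{t+1}^2 .
$$
The last term is $y_{t+2}^2$ if $t<l-1$, and $\tilde\theta_l^2y_l^2$ if
$t=l-1$. Summing over $j\le t<l$ yields \eqref{energy}.
\end{proof}

From now on the noise is \eqref{noise}. Write
$\mathcal{T}\triangleq\{t\ge0:|\tilde\theta_ty_t|>\delta\}$. By \eqref{loop},
\begin{equation}\label{out}
y_{t+1}=\delta/n_t\ \text{ if } t\notin\mathcal{T},
\qquad\qquad
|y_{t+1}|>\delta\ \text{ if } t\in\mathcal{T}.
\end{equation}

\begin{lem}\label{switch}
Both $\mathcal{T}$ and its complement in $\{0,1,2,\dots\}$ are infinite.
\end{lem}

\begin{proof}
Suppose that $\mathcal{T}$ is finite. Then $n_t$ is eventually constant, so by
\eqref{out}, $y_t$ equals a constant $\varepsilon>0$ from some time $k$ on. By
\eqref{loop} and the divergence of the harmonic series,
$$
\tilde\theta_t=\tilde\theta_k-\sum_{i=0}^{t-k-1}
\frac{\varepsilon^2}{r_k+i\varepsilon^2}\to-\infty .
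$$
Hence $|\tilde\theta_ty_t|>\delta$ for all large $t$, a contradiction.

Suppose instead that $\mathcal{T}$ contains every $t\ge k$, for some $k\ge1$.
Then $w_t=0$ and $|y_t|>\delta$ for all $t>k$. So $r_t\to+\infty$, and
\eqref{inv} gives $\tilde\theta_t\to0$. Now $y_{t+1}=\tilde\theta_ty_t$ forces
$y_t\to0$, which contradicts $|y_t|>\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
Assumption \ref{ass} holds because \eqref{noise} gives
$|w_{t+1}|\le2\delta=w$. By Lemma \ref{switch}, $n_t\to+\infty$ and the set
$$
\mathcal{J}\triangleq\{j\ge2:\ j-1\notin\mathcal{T},\ j\in\mathcal{T}\}
$$
is infinite. Take $j\in\mathcal{J}$ and write $n\triangleq n_j=n_{j-1}$. Since
$y_j=\delta/n$ and $|\tilde\theta_jy_j|>\delta$,
\begin{equation}\label{big}
|\tilde\theta_j|>n .
\end{equation}
Letting $j\to+\infty$ in $\mathcal{J}$ proves (i).

The sequence $\{n_t\}$ is nondecreasing, so \eqref{out} shows that
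$|y_t|\ge\delta/n$ for $1\le t\le j$. Therefore
\begin{equation}\label{count}
n^2r_{j-1}\ge(j-1)\delta^2\ge jw^2/8 .
\end{equation}
Let $l$ be the first time after $j$ that is not in $\mathcal{T}$, which exists
by Lemma \ref{switch}. Then $w_t=0$ for $j<t\le l$, and hence
$\sum_{i=1}^lw_i^2\le jw^2$. Also $|\tilde\theta_ly_l|\le\delta<|y_l|$, because
$l\notin\mathcal{T}$ and $l-1\in\mathcal{T}$. So $|\tilde\theta_l|<1$, and
\eqref{energy}, \eqref{big} and \eqref{count} give
$$
3\sum_{i=1}^ly_i^2\ \ge\ r_{j-1}\,n(n^2-1)\ \ge\ (n-1)\,n^2r_{j-1}
\ \ge\ \frac{n-1}{8}\sum_{i=1}^lw_i^2 .
$$
The last sum is positive for large $j$, since an identically zero noise would
keep $\tilde\theta_t$ bounded by \eqref{inv}, contrary to (i). Letting
$j\to+\infty$ in $\mathcal{J}$ proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Take $j$, $n$ and $l$ as above, with $n\ge3$. Let $m$ be the first time after
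$j$ with $|\tilde\theta_m|\le2$, so that $m\le l$, and put
$Y\triangleq\sum_{i=1}^my_i^2$. Lemma \ref{burst} with $m$ in place of $l$,
together with \eqref{big} and \eqref{count}, gives
$$
6Y\ge r_{j-1}\,n(n^2-4)\ge(n-2)\,jw^2/8 .
$$
In particular, $Y\to+\infty$ as $j\to+\infty$ in $\mathcal{J}$. Moreover,
$|y_{j+1}|>\delta$ and $|y_{t+1}|\ge2|y_t|$ for $j<t<m$, so
$\sqrt Y\ge|y_m|\ge2^{m-j-1}\delta\ge(m-j)\delta$. Consequently,
$$
\frac mY=\frac jY+\frac{m-j}{Y}
\le\frac{48}{(n-2)w^2}+\frac1{\delta\sqrt Y}\to0
$$
as $j\to+\infty$ in $\mathcal{J}$, which proves the claim.
\end{proof}

\end{document}
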